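\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\KL}[2]{D_{\mathrm{KL}}({#1}\,\|\,{#2})}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}

\title{SFBD by a Coin Flip: An Elementary Convergence Proof\\
for Diffusion-Based Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\gamma$-SFBD algorithm trains a diffusion model on noisy data by
repeatedly refreshing a fraction $\gamma$ of a pool of denoised samples.
Lu, Lo and Yu (2025) proved a descent inequality and a convergence rate for
it by applying Girsanov's theorem to path measures. We prove the same theorem
without stochastic calculus. One iteration multiplies the current distribution
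by the conditional mean of a likelihood ratio that is switched on by a coin of
bias $\gamma$. The descent inequality, for every $\gamma$, is then a single use
of $\log t\le t-1$, and no regularity assumption is needed. At $\gamma=1$ this
is a classical argument for the Richardson--Lucy iteration. Averaging over the
coin gives a variant that also dispenses with Pinsker's inequality and improves
$\gamma$ to $\gamma(2-\gamma)$ in the rate.
\end{abstract}

\section{INTRODUCTION}

Diffusion models \citep{Ho2020,Song2021} are usually trained on clean data.
When such data are private or protected by copyright, one may have to work with
copies corrupted by Gaussian noise, and training becomes a deconvolution
problem \citep{Daras2024}. Stochastic forward-backward deconvolution (SFBD)
approaches it by denoising the corrupted samples with the current model and
retraining on the result \citep{LuWY2025}. \citet{LuLY2025} introduced
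$\gamma$-SFBD, which refreshes only a fraction $\gamma$ of the denoised samples
at each iteration. Their main theorem (their Proposition~1) bounds the decrease
of the Kullback--Leibler (KL) divergence at each step, and gives a rate of
order $(\gamma K)^{-1/2}$ for characteristic functions after $K$ steps. Its
proof compares forward and backward diffusions on path space.

The case $\gamma=1$ has a longer history. With exact training it is the
iteration of \citet{Richardson1972} and \citet{Lucy1974}, an instance of
expectation-maximization (EM) \citep{VardiLee1993}. Its descent inequality goes
back at least to \citet{CsiszarTusnady1984}. The shortest proof we know uses
Jensen's inequality and appears in \citet[Sec~3]{Chae2017}, who credit a
similar argument to \citet{Shyamalkumar1996}. That proof is the closest earlier
work to ours. More recently, \citet{Aubin2022} obtained a rate by viewing the
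iteration as mirror descent, \citet{DiffEM2025} allowed for score-matching
errors, and \citet{LuYL2025} extended SFBD and its online version to general
corruptions through the Donsker--Varadhan formula.

In this paper, we show that the descent inequality for all $\gamma\in(0,1]$
costs no more than the classical case $\gamma=1$. Refreshing a fraction
$\gamma$ of the samples has the same effect as refreshing all of them from
observations that are erased with probability $1-\gamma$
(Sec~\ref{sec:cond}). The likelihood ratio of such an observation determines
both the update and the required decrease. The full theorem then follows from
$\log t\le t-1$, a sum over the iterations and Pinsker's inequality
(Sec~\ref{sec:conv}). We also give two short complements, on which that proof
does not depend: a sharper rate obtained without Pinsker's inequality, and a
direct treatment of the continuous flow.

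\section{PRELIMINARIES}
\label{sec:prel}

In this section, we fix notation and recall the iteration to be analysed.

\textbf{Deconvolution Problem.} Let $\mu=p_{\rm data}$ be any probability
measure on $\Rb^d$, and let $h$ be the density of $\mathcal N(0,\tau I)$ with
$\tau>0$. A noisy sample is $Y=X+\epsilon$, where $X\sim\mu$ and
$\epsilon\sim h$ are independent. Its density $q=\mu*h$ is positive and finite
everywhere. For a probability measure $\nu$, we write
$\Phi_\nu(u)=\int e^{iu^\top x}\,\nu(\mathrm dx)$. The divergence
$\KL{\mu}{\nu}$ equals $\int\log\frac{\mathrm d\mu}{\mathrm d\nu}\diff\mu$ if
$\mu\ll\nu$, and $+\infty$ otherwise. The negative part of this integrand is
always integrable, because $t\log t$ is bounded below.

\textbf{The $\gamma$-SFBD Iteration.} Let $\mu_k$ be the current estimate of
$\mu$, and put $q_k=\mu_k*h$. A diffusion model trained exactly on $\mu_k$ and
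run backward from the point $y$ at time $\tau$ samples the posterior
$h(y-x)\mu_k(\mathrm dx)/q_k(y)$ \citep{Anderson1982}. Denoising $Y\sim q$
therefore produces a law $m_k$, and refreshing a fraction $\gamma\in(0,1]$ of
the samples produces $\mu_{k+1}$, where
\begin{equation}
 m_k(\mathrm dx)=\mu_k(\mathrm dx)\int h(y-x)\,\frac{q(y)}{q_k(y)}\diff y,
 \qquad
 \mu_{k+1}=(1-\gamma)\,\mu_k+\gamma\,m_k .
 \label{eq:iter}
\end{equation}
Our $\mu_k$, $m_k$, $q_k$ and $q$ are the $p_0^{k,\gamma}$, $m_0^k$,
$p_\tau^{k,\gamma}$ and $p_\tau^*$ of \citet{LuLY2025}. They also describe the
algorithm by two projections; Appx~\ref{app:proj} checks that the descriptions
agree.

\textbf{Initialization.} We allow any probability measure $\mu_0$ and set
$M=\KL{\mu}{\mu_0}$. This includes the choice
$\mu_0=p_{\mathcal E_{\rm clean}}$ of \citet{LuLY2025}, the distribution of a
small clean sample. As in their work, the bounds are informative only if
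$M<\infty$, which requires $\mu\ll\mu_0$.

\section{SFBD AS A CONDITIONAL EXPECTATION}
\label{sec:cond}

In this section, we describe one iteration by a single random variable.

\textbf{The Coin.} By Eq~\eqref{eq:iter}, an iteration is a reweighting:
\[
 \mu_{k+1}=w\,\mu_k,\qquad
 w(x)=1-\gamma+\gamma\int h(y-x)\,\frac{q(y)}{q_k(y)}\diff y .
\]
The weight $w$ is positive, and it is finite $\mu_k$-almost everywhere because
$\int w\diff\mu_k=1$. Draw $X\sim\mu$ and $Y=X+\epsilon$ as above, toss an
independent coin that shows heads with probability $\gamma$, and set
\[
 R=\begin{cases} q(Y)/q_k(Y) & \text{on heads},\\ 1 & \text{on tails}.\end{cases}
\]
Since $Y$ has density $h(\cdot-X)$ given $X$, and density $q$ unconditionally,
\begin{equation}
 \Eb[R\mid X]=w(X),
 \qquad
 \Eb\log R=\gamma\,\KL{q}{q_k}.
 \label{eq:two}
\end{equation}
The first quantity is the update, and the second is the decrease we wish to
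prove.

\textbf{Damping as Erasure.} To see where $R$ comes from, suppose that tails
replaces $Y$ by a blank. The posterior given a blank is the prior $\mu_k$, so
the average posterior is $(1-\gamma)\mu_k+\gamma m_k$. Thus $\gamma$-SFBD is
undamped EM for an erasure channel, and $R$ is the likelihood ratio of the
channel's output. This reverses the squeezing strategy of \citet{Yu2010}, who
accelerates EM by removing a common part from the components of a mixture.

\section{CONVERGENCE OF \texorpdfstring{$\gamma$}{gamma}-SFBD AND SFBD FLOW}
\label{sec:conv}

In this section, we state the main theorem of \citet{LuLY2025} and the two
complements. The proofs are in Appx~\ref{app:main} and~\ref{app:compl}.

\begin{proposition}[\citealp{LuLY2025}, Proposition 1]
\label{prop:main}
Let $\gamma\in(0,1]$. For every $k\ge0$,
\begin{equation}
 \KL{\mu}{\mu_{k+1}}+\gamma\,\KL{q}{q_k}\le\KL{\mu}{\mu_k}.
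 \label{eq:descent}
\end{equation}
For every $K\ge1$ and $u\in\Rb^d$,
\begin{equation}
 \min_{k=1,\dots,K}\bigl|\Phi_\mu(u)-\Phi_{\mu_k}(u)\bigr|
 \le\exp\Bigl(\frac\tau2\|u\|^2\Bigr)\Bigl(\frac{2M}{\gamma K}\Bigr)^{1/2}.
 \label{eq:rate}
\end{equation}
If $M<\infty$, then $\mu_k\to\mu$ weakly.
\end{proposition}

We write Eq~\eqref{eq:descent} as a sum so that it makes sense in
$[0,\infty]$. When $M<\infty$ all its terms are finite, and it is the original
bound on the difference of consecutive divergences. By Eq~\eqref{eq:two}, it
amounts to
\[
 \KL{\mu}{\mu_k}-\KL{\mu}{\mu_{k+1}}
 =\Eb\log\Eb[R\mid X]\;\ge\;\Eb\log R=\gamma\,\KL{q}{q_k}.
\]
The proof in Appx~\ref{app:main} is this line, arranged so that no infinite
quantities are subtracted.

\textbf{Averaging Over the Coin.} Replacing $R$ by its mean over the coin
preserves $\Eb[R\mid X]$. The expected logarithm of the new variable can be
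bounded directly by Cauchy--Schwarz. This gives a second proof of
Eq~\eqref{eq:rate}, with a better constant and no appeal to Pinsker's
inequality.

\begin{proposition}
\label{prop:sharp}
Let $\gamma\in(0,1]$. For every $k\ge0$,
\[
 \KL{\mu}{\mu_{k+1}}+\tfrac12\gamma(2-\gamma)\,\|q-q_k\|_1^2\le\KL{\mu}{\mu_k}.
\]
Consequently, Eq~\eqref{eq:rate} holds with $\gamma(2-\gamma)$ in place of
$\gamma$.
\end{proposition}

\textbf{SFBD Flow.} The continuous version of Eq~\eqref{eq:iter} is
$\frac{\mathrm d}{\mathrm d\kappa}\mu_\kappa=m_\kappa-\mu_\kappa$, read as an
equation for densities. Precisely, a \emph{solution} is a family of probability
measures $\mu_\kappa=\rho_\kappa\mu_0$, with $\rho\ge0$ jointly measurable and
$\rho_0=1$, such that for $\mu_0$-almost every $x$ the map
$\kappa\mapsto\rho_\kappa(x)$ is locally absolutely continuous and
\[
 \partial_\kappa\rho_\kappa=(a_\kappa-1)\rho_\kappa,\qquad
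 a_\kappa(x)=\int h(y-x)\,\frac{q(y)}{q_\kappa(y)}\diff y,\qquad
 q_\kappa=\mu_\kappa*h .
\]
We take a solution as given and do not address its existence. Write
$\chi^2_\kappa=\int(q-q_\kappa)^2/q_\kappa$.

\begin{proposition}
\label{prop:flow}
If $M<\infty$, every solution satisfies
$\KL{\mu}{\mu_\kappa}=M-\int_0^\kappa\chi^2_s\diff s$. The derivative
$\frac{\mathrm d}{\mathrm d\kappa}\KL{\mu}{\mu_\kappa}$ exists for almost every
$\kappa$, and it is at most $-\KL{q}{q_\kappa}$ wherever it exists. For
$\mathcal K>0$ and $u\in\Rb^d$,
\[
 \inf_{\kappa\in[0,\mathcal K]}\bigl|\Phi_\mu(u)-\Phi_{\mu_\kappa}(u)\bigr|
 \le\exp\Bigl(\frac\tau2\|u\|^2\Bigr)\Bigl(\frac{M}{\mathcal K}\Bigr)^{1/2}.
\]
\end{proposition}

This gives Corollary~1 of \citet{LuLY2025} with $M$ in place of $2M$, and it
needs no passage to the limit $\gamma\to0$. For finite mixtures, the underlying
Lyapunov computation is known from the study of Newton's recursive estimator
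\citep{MartinGhosh2008}.

\textbf{Relationship to Earlier Proofs.} To reach Eq~\eqref{eq:descent},
\citet{LuLY2025} introduce three path measures and apply Girsanov's formula for
the KL divergence three times. One of these applications requires writing the
denoising process as a forward diffusion with a drift. A separate convexity
argument then brings in $\gamma$. Here Eq~\eqref{eq:two} and one scalar
inequality replace all of these steps.

One could also assemble a proof from the Jensen argument of \citet{Chae2017},
the convexity step of \citet{LuLY2025} and Pinsker's inequality. Our saving over
that route is smaller. The coin removes the convexity step, and the proof of
Proposition~\ref{prop:sharp} reaches a stronger rate with neither convexity nor
Pinsker's inequality. At $\gamma=1$, our proof of Eq~\eqref{eq:descent} is the
argument of \citet{Chae2017} written for arbitrary measures, and we claim no
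simplification of that case.

\section{DISCUSSION}

The convergence of $\gamma$-SFBD rests on one property of diffusion models: an
exactly trained denoiser samples a posterior. The paths between times $0$ and
$\tau$ play no further part. The Gaussian form of $h$ enters
Proposition~\ref{prop:main} only through its positivity and its characteristic
function. The same proof thus covers any positive bounded noise density whose
characteristic function has no zeros, with $1/|\Phi_h(u)|$ as the prefactor in
Eq~\eqref{eq:rate}. Like the original theorem, our results concern exact
training and a known noisy law $q$. They do not control sampling or network
error.

\appendix
\section{THEORETICAL RESULTS}

\subsection{Proof of the Main Theorem}
\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For Eq~\eqref{eq:descent} we may assume $\KL{\mu}{\mu_k}<\infty$. Then
$f=\mathrm d\mu/\mathrm d\mu_k$ exists, and
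$\mathrm d\mu/\mathrm d\mu_{k+1}=f/w$. Taking $t=R/w(X)$ in $\log t\le t-1$
gives, almost surely,
\begin{equation}
 \log\frac{f(X)}{w(X)}+\log R\;\le\;\log f(X)+\Bigl(\frac{R}{w(X)}-1\Bigr).
 \label{eq:line}
\end{equation}
Both terms on the left are log-likelihood ratios with integrable negative
parts, so we may take expectations term by term. By Eq~\eqref{eq:two}, the
bracket has mean $0$ and $\log R$ has mean $\gamma\KL{q}{q_k}$. This is
Eq~\eqref{eq:descent}.

Summing over the iterations gives $\gamma\sum_{k\ge0}\KL{q}{q_k}\le M$. Since
$\Phi_h(u)=e^{-\tau\|u\|^2/2}$,
\begin{equation}
 e^{-\tau\|u\|^2/2}\,\bigl|\Phi_\mu(u)-\Phi_{\mu_k}(u)\bigr|
 =\Bigl|\int e^{iu^\top y}\bigl(q(y)-q_k(y)\bigr)\diff y\Bigr|
 \le\|q-q_k\|_1 .
 \label{eq:fourier}
\end{equation}
Pinsker's inequality (Fact~\ref{fact:pinsker}) now yields
\[
 \sum_{k\ge0}\bigl|\Phi_\mu(u)-\Phi_{\mu_k}(u)\bigr|^2
 \le e^{\tau\|u\|^2}\,\frac{2M}{\gamma}.
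\]
The least of the terms $k=1,\dots,K$ is at most $1/K$ times the sum, which is
Eq~\eqref{eq:rate}. If $M<\infty$, the terms tend to $0$ for every $u$, so
$\mu_k\to\mu$ weakly by Fact~\ref{fact:levy}.
\end{proof}

\subsection{Proofs of the Complements}
\label{app:compl}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $\Delta=q-q_k$, and consider the probability densities $g_s=q_k+s\Delta$
for $s\in[0,1]$. The mean of $R$ over the coin is
$\bar R=g_\gamma(Y)/q_k(Y)$. We have $\Eb[\bar R\mid X]=w(X)$, and
$\log\bar R$ has an integrable negative part because
$\bar R\ge\min\{1,q(Y)/q_k(Y)\}$. Using $\bar R$ in Eq~\eqref{eq:line}
therefore gives
\[
 \KL{\mu}{\mu_{k+1}}+\Eb\log\bar R\le\KL{\mu}{\mu_k}.
\]
Since $q-g_s=(1-s)\Delta$, we have pointwise
\[
 \partial_s\Bigl(q\log\frac{g_s}{q_k}-s\Delta\Bigr)=(1-s)\frac{\Delta^2}{g_s}.
\]
Integrate over $s\in[0,\gamma]$ and over $\Rb^d$, where $\int\Delta=0$. By
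Tonelli's theorem and the Cauchy--Schwarz inequality,
\[
 \Eb\log\bar R=\int_0^\gamma(1-s)\int\frac{\Delta^2}{g_s}\diff y\diff s
 \;\ge\;\|\Delta\|_1^2\int_0^\gamma(1-s)\diff s
 =\tfrac12\gamma(2-\gamma)\|\Delta\|_1^2 .
\]
(At $\gamma=1$, this computation is a folklore proof of Pinsker's inequality.)
The first claim follows. Summing it gives
$\sum_k\|q-q_k\|_1^2\le 2M/(\gamma(2-\gamma))$, and Eq~\eqref{eq:fourier}
gives the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
For $\mu_0$-almost every $x$, the function $e^\kappa\rho_\kappa(x)$ is
nondecreasing in $\kappa$. Hence $\rho_\kappa\ge e^{-\kappa}$ and
$\log\rho_\kappa=\int_0^\kappa(a_s-1)\diff s$. As $M<\infty$, the density
$f=\mathrm d\mu/\mathrm d\mu_0$ exists, and almost surely
\[
 \log\frac{f(X)}{\rho_\kappa(X)}+\int_0^\kappa\bigl(a_s(X)-1\bigr)\diff s
 =\log f(X).
\]
Since $a_s\ge0$ and $\Eb\,a_s(X)-1=\int q^2/q_s-1=\chi^2_s$, taking
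expectations and using Tonelli's theorem proves the stated identity. In
particular, $\int_0^\infty\chi^2_s\diff s\le M$, and $\KL{\mu}{\mu_\kappa}$ is
differentiable almost everywhere. Cauchy--Schwarz gives
$\|q-q_s\|_1^2\le\chi^2_s$, so Eq~\eqref{eq:fourier} yields the rate.

It remains to bound the derivative. From $\int|a_s-1|\diff\mu_s\le2$ we get
$\int|\rho_s-\rho_\kappa|\diff\mu_0\le2|s-\kappa|$. Because $h$ is bounded,
$q_s(y)$ is continuous in $s$ for every $y$. By Fatou's lemma, $\chi^2_s$ is
lower semicontinuous in $s$. Wherever the derivative exists, it is therefore at
most $-\chi^2_\kappa$. Finally, $\KL{q}{q_\kappa}\le\chi^2_\kappa$ by
$\log t\le t-1$.
\end{proof}

\subsection{Agreement with the Projection Form of
\texorpdfstring{$\gamma$}{gamma}-SFBD}
\label{app:proj}

This subsection only matches two descriptions of the algorithm, and the proofs
above do not use it. Let $D(\nu)$ be the law of Brownian motion on $[0,\tau]$
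started from $\nu$, and let $P^k=D(\mu_k)$. \citet{LuLY2025} define $M^k$ as
the minimizer of $\KL{P^k}{N}$ over laws $N$ of backward diffusions that have
law $q$ at time $\tau$. They then choose $\mu_{k+1}$ to minimize
\[
 J(\nu)=(1-\gamma)\KL{P^k}{D(\nu)}+\gamma\KL{M^k}{D(\nu)}.
\]
These definitions presuppose that neither objective is identically infinite.

Conditioning on the endpoint (Fact~\ref{fact:chain}) gives
\[
 \KL{P^k}{N}=\KL{q_k}{q}
 +\int\KL{P^k(\cdot\mid x_\tau=y)}{N(\cdot\mid x_\tau=y)}\,q_k(y)\diff y .
\]
The last term vanishes exactly when the conditional laws agree almost
everywhere. This is attained by the backward diffusion driven by the score of
$P^k$, which is the time reversal of $P^k$ \citep{Anderson1982}. Thus
$M^k=\int P^k(\cdot\mid x_\tau=y)\,q(y)\diff y$, whose law at time $0$ is
$m_k$ by Bayes' rule.

For the second projection we condition on the starting point, as
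\citet{LuLY2025} do. Put $\bar\mu=(1-\gamma)\mu_k+\gamma m_k$. With constants
$c,c'$ independent of $\nu$,
\[
 J(\nu)=c+(1-\gamma)\KL{\mu_k}{\nu}+\gamma\KL{m_k}{\nu}=c'+\KL{\bar\mu}{\nu}.
\]
The minimizer is $\nu=\bar\mu$, in agreement with Eq~\eqref{eq:iter}.

\subsection{Auxiliary Results}

We have used the following textbook facts.

\begin{fact}[Pinsker's inequality; \citealp{Tsybakov2009}, Lemma 2.5]
\label{fact:pinsker}
Probability densities $g,g'$ satisfy $\|g-g'\|_1^2\le2\KL{g}{g'}$.
\end{fact}

\begin{fact}[L\'evy's continuity theorem]
\label{fact:levy}
If $\nu_k$ and $\nu$ are probability measures on $\Rb^d$ and
$\Phi_{\nu_k}\to\Phi_\nu$ pointwise, then $\nu_k\to\nu$ weakly.
\end{fact}

\begin{fact}[Chain rule]
\label{fact:chain}
Let $P,Q$ be probability measures on a Polish space, and let $Z$ be a Borel map
from that space to $\Rb^d$, with laws $P_Z$ and $Q_Z$. Then
\[
 \KL{P}{Q}=\KL{P_Z}{Q_Z}
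 +\int\KL{P(\cdot\mid Z=z)}{Q(\cdot\mid Z=z)}\,P_Z(\mathrm dz).
\]
\end{fact}

\end{document}
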